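# Sparse Pullbacks Characterise Generic Definability of Smooth Functionals at All Simple Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse-mode automatic differentiation pulls differential 1-forms back along programs. We show that these pullbacks also detect definability. We work in convenient vector spaces with Mak and Ong's pullback language, taking all smooth first-order functions as primitives and letting cotangents be applied to vectors. A 1-form on a space of first-order functions is *sparse* if its values are distributions of bounded order supported on boundedly many points.

A total smooth second-order functional has a sparse differential exactly when a finite program with conditionals computes it everywhere. With $s$ support points, the worst-case number of calls to the argument is exactly $s(s+1)/2$. At every simple type, the differential of a total smooth functional has a sparse pullback along a normal-form program shape exactly when the functional is *generically definable* on that shape. This means that one term, with locally chosen primitives, computes it on a dense open set of programs of that shape. The proof uses first-class differentiation to recover the primitives of a generic higher-order program from black-box access.

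## 1 Introduction

Mak and Ong [18] present reverse-mode automatic differentiation (AD) as the pullback of differential 1-forms. Their language can differentiate with respect to a function, and they justify its reductions in models such as the category $\mathbf{Con}^\infty$ of convenient vector spaces [3, 16].

This model contains much more than programs. At type $(\mathsf R\Rightarrow\mathsf R)\Rightarrow\mathsf R$ it contains $f\mapsto f(f(0))$, but also integrals and functionals that locate the roots of $f$. The first of these has a special differential,
$$v\longmapsto v(f(0))+f'(f(0))\,v(0),$$
with one point mass for each call to $f$. Pulling a 1-form back along a program thus leaves a trace of the program's control flow.

*Can we tell from its pullbacks that a smooth functional is a program, and recover the program?* This is the definability problem of denotational semantics, posed for a differentiable language. There are two obstacles. First, a differential may be supported at a point that no finite sequence of calls can find, such as a root of $f$. Second, from order three onwards calls occur inside the arguments of other calls, and a program can only apply its argument, without seeing how it was built.

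**Contributions.** We take every smooth first-order function as a primitive, so our results concern higher-order control and not the computability of real functions. All functionals are total and smooth.

At second order we give a characterisation valid on every input (Theorem 3.1). If the differential always has bounded order and at most $s$ support points, then a finite program with conditionals computes the functional using $s(s+1)/2$ calls. The support points may move arbitrarily with the input. The converse holds, and the bound is attained for every $s$. Locally on a dense open set, conditionals are unnecessary and the calls can be made exactly at the support points (Theorem 3.6).

At higher types we prove a decompilation theorem (Theorem 4.2). A normal-form program consists of a *shape* and a table of first-order primitives. Near a generic table, a term of the pullback language can evaluate each primitive using only the program's denotation.

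Together these give our main result (Theorem 4.3). For a functional $\Phi$ on any simple type and any shape $M$ of that type, the pullback $\Omega(M)(d\Phi)$ is sparse if and only if $\Phi$ is generically definable on $M$. The defining term depends on the shape, and its primitives are chosen locally on a dense open set of tables.

Section 5 discusses related work. Appendix A shows that neither uniform sparsity nor genericity can simply be omitted. Proofs not given in the text are in Appendix B.

## 2 Programs and their Cotangents

### 2.1 Language and Model

The language of [18] is a simply typed $\lambda$-calculus with types
$$\sigma,\tau::=\mathsf R\mid\sigma\times\tau\mid\sigma\Rightarrow\tau\mid\sigma^*.$$
It has sums, zero, real function symbols and their Jacobians, constant cotangents, dual maps and pullbacks. A *simple type* is one without duals.

In $\mathbf{Con}^\infty$, the type $\sigma\Rightarrow\tau$ denotes the smooth maps and $\sigma^*$ the bounded linear functionals. A 1-form on $\sigma$ has type $\sigma\Rightarrow\sigma^*$. The pullback operator denotes
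$$\Omega(T)(\omega)(x)(v)=\omega(Tx)(dT_x(v)).$$
In particular, $\Omega(T)(d\Phi)=d(\Phi\circ T)$.

We adopt two conventions. Every smooth map $\mathbb R^n\to\mathbb R^m$ is a function symbol. Also, a term of type $\sigma^*$ may be applied to a term of type $\sigma$, as it can be after the translation of [18] into the differential $\lambda$-calculus [9]. Partial derivatives of real-valued terms in real variables are then terms: pull back the constant form $1^*$ and apply the result to $1$.

A *template* is a term whose free variables, called *holes*, have types $\mathsf R^{d_\nu}\Rightarrow\mathsf R$ with $d_\nu\ge0$. A *table* assigns a smooth function to each hole. The tables form the Fréchet space
$$A=C^\infty(X),\qquad X=\mathbb R^{d_1}\sqcup\dots\sqcup\mathbb R^{d_m}.$$
A template $M$ of type $\sigma$ denotes a smooth map $A\to[\![\sigma]\!]$, written $g\mapsto M[g]$. A *second-order functional* is a smooth map $F:A\to\mathbb R$. Smooth real functions on a Fréchet space are continuous [16, §4], so both $F$ and $f\mapsto dF_f(v)$ are continuous.

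### 2.2 Sparse 1-forms

Write $j^rf(x)=(\partial^\alpha f(x))_{|\alpha|\le r}$ for the $r$-jet of $f$ at $x\in X$.

**Definition 2.1.** A 1-form $\omega$ on $A$ is *$(s,r)$-sparse at $f$* if
$$\omega_f(v)=\sum_{x\in S}\ \sum_{|\alpha|\le r}a_{x,\alpha}\,\partial^\alpha v(x)$$
for some set $S\subseteq X$ of at most $s$ points and some reals $a_{x,\alpha}$. It is *$(s,r)$-sparse* if this holds at every $f$, and *sparse* if it is $(s,r)$-sparse for some $s,r$.

The points with a nonzero coefficient form $\operatorname{supp}\omega_f$. We assume nothing about how they vary with $f$. Two facts will be used repeatedly:

- Every neighbourhood of a point of $\operatorname{supp}\omega_f$ contains the support of some $e$ with $\omega_f(e)\ne0$.
- If $\omega_f(e)\ne0$, then $\operatorname{supp}\omega_f$ meets $\operatorname{supp}e$.

**Lemma 2.2.** If $dF$ is $(s,r)$-sparse at each point of a dense subset of $A$, then $dF$ is sparse, possibly with larger parameters.

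### 2.3 Call Sequences

A *call sequence* of order $r$ with $q$ calls has the form
$$\mathsf{let}\ y_1=j^rf(p_1);\ \dots;\ y_q=j^rf(p_q(y_1,\dots,y_{q-1}))\ \mathsf{in}\ p_{q+1}(y_1,\dots,y_q).$$
Here $p_1,\dots,p_q$ are arbitrary maps into $X$, and $p_{q+1}$ is real-valued. Jets on different components of $X$ are padded with zeros to a common length.

The sequence is *smooth* if all $p_i$ are smooth. Each call then goes to a fixed component, and we omit the padding. A smooth call sequence is a term of the language.

The sequence is *guarded* if all $p_i$ are *piecewise smooth*. By this we mean that the domain has a finite partition into locally closed sets, on each of which the map agrees with a smooth map defined on an open neighbourhood of that set. Piecewise smooth maps are closed under composition, pairing and finite case distinction over locally closed sets.

Every locally closed subset of $\mathbb R^n$ has the form $\{a=0,\ b\ne0\}$ with $a,b$ smooth. A guarded sequence is therefore a finite program with zero tests, whose branches use smooth primitives on open domains.

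**Proposition 2.3.** Every template of type $\mathsf R$ denotes the same functional as some smooth call sequence.

We also need a way to prescribe the answers to calls. A *state* is a tuple $\zeta=(x_1,\dots,x_n;y_1,\dots,y_n)$ of distinct points and jets at those points. Given $g\in A$ and a state $\zeta_0$, take bump functions $\chi_i$ with disjoint supports, equal to $1$ near the respective points of $\zeta_0$. For $\zeta$ near $\zeta_0$ put
$$g_\zeta=g+\sum_i\chi_iH_i, \tag{1}$$
where $H_i$ is the Taylor polynomial with jet $y_i-j^rg(x_i)$ at $x_i$.

Then $g_\zeta$ depends smoothly on $\zeta$ and has the prescribed jets. It equals $g$ if $g$ already has those jets. The same formula works when each point has its own order.

## 3 Second-order Definability

**Theorem 3.1.** Let $F:A\to\mathbb R$ be smooth.

1. If $dF$ is $(s,r)$-sparse, then a guarded call sequence of order $r$ with $s(s+1)/2$ calls computes $F$ on all of $A$.
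2. If any call sequence of order $r$ with $q$ calls computes $F$, then $dF$ is $(q,r)$-sparse.
3. For every $s\ge1$, some closed term of type $(\mathsf R\Rightarrow\mathsf R)\Rightarrow\mathsf R$ has an $(s,0)$-sparse differential and requires $s(s+1)/2$ calls in every call sequence, of any order.

Part 2 is immediate. If $v$ has zero $r$-jet at the points called on input $f$, then $F(f+tv)=F(f)$ for all $t$. Hence $dF_f$ factors through those jets. Part 3 is proved in Appendix B.4. We now prove part 1.

### 3.1 Rigidity of Maximal Supports

Assume that $dF$ is $(s,r)$-sparse. For finite $Q\subseteq X$, let $J_Q$ be the ideal of functions with zero $r$-jet on $Q$. After calls at $Q$, the inputs consistent with the answers form a coset $\mathcal A$ of $J_Q$. For $g\in\mathcal A$ put
$$S(g)=\operatorname{supp}dF_g\setminus Q.$$
The *rank* of $\mathcal A$ is $k=\max_{g\in\mathcal A}|S(g)|$. An input attaining this maximum is a *peak*.

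**Lemma 3.2 (Rigidity).** Let $f$ be a peak, and let $v\in J_Q$ vanish near $S(f)$. Then $dF_{f+v}$ and $dF_f$ agree on $J_Q$.

*Proof.* Choose disjoint open neighbourhoods $U_1,\dots,U_k$ of the points of $S(f)$ that miss $Q$ and on which $v$ vanishes. Choose $e_i$ supported in $U_i$ with $dF_f(e_i)\ne0$. Note that $e_i\in J_Q$. Put
$$O=\{g\in\mathcal A: dF_g(e_i)\ne0\text{ for all }i\}.$$
This set is open in $\mathcal A$.

For $g\in O$, the set $S(g)$ meets every $U_i$. By maximality of $k$ it lies in their union, so $dF_g(v)=0$. Differentiating in a direction $w\in J_Q$ and using the symmetry of second derivatives gives
$$\partial_t|_{0}\,dF_{g+tv}(w)=\partial_t|_{0}\,dF_{g+tw}(v)=0\qquad(g\in O). \tag{2}$$

Let $I$ be the component of $0$ in the open set $\{t:f+tv\in O\}$. By (2), each $dF_{f+tv}(e_i)$ is a nonzero constant on $I$. By continuity, a finite endpoint of $I$ would belong to that open set, which is impossible. Thus $I=\mathbb R$, and (2) gives the claim. ∎

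**Lemma 3.3.** If $k\ge1$ and $f,g$ are peaks, then $S(f)\cap S(g)\ne\varnothing$.

*Proof.* Otherwise choose $\chi$ equal to $0$ near $S(f)$ and to $1$ near $S(g)$. Put $h=f+\chi(g-f)$. Then $h-f\in J_Q$ vanishes near $S(f)$, and $h-g\in J_Q$ vanishes near $S(g)$.

By Lemma 3.2, $dF_f$, $dF_h$ and $dF_g$ agree on $J_Q$. This restriction determines the support outside $Q$. So the nonempty sets $S(f)$ and $S(g)$ are equal, a contradiction. ∎

### 3.2 From Supports to Calls

*Proof of Theorem 3.1(1).* Start with $Q=\varnothing$ and $\mathcal A=A$. While the rank $k$ is positive, choose a peak $f$ of $\mathcal A$ and call the actual input at the $k$ points of $S(f)$. The peak depends only on the answers received so far.

Every $g\in\mathcal A$ satisfies $|S(g)\setminus S(f)|\le k-1$. This is clear if $g$ is not a peak, and follows from Lemma 3.3 if it is. Each round therefore lowers the rank, and there are at most $s+(s-1)+\dots+1$ calls.

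At rank zero, $dF_g$ vanishes on $J_Q$ for every $g\in\mathcal A$. So $F$ is constant on $\mathcal A$, and we return that constant.

Lemma 3.4 below makes all these choices piecewise smooth in the state. There are finitely many possible sequences of round sizes. Hence each call point, and the result, is piecewise smooth in the earlier answers. Pad shorter runs with unused calls. ∎

**Lemma 3.4 (Selection).** Among states with $n$ points, those whose coset has rank $k$ form a locally closed set $Z_k$. For $k\ge1$, a piecewise smooth map on $Z_k$ lists the points $S(f)$ of some peak $f$. On $Z_0$, the value of $F$ is piecewise smooth.

### 3.3 Removing Conditionals and Dead Calls

**Lemma 3.5.**

1. Given a guarded call sequence and a nonempty open $V\subseteq A$, there are a nonempty open $V'\subseteq V$ and a smooth call sequence that, on $V'$, returns the same value and makes the same calls with repetitions omitted.
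2. If a smooth call sequence has pairwise distinct call points on an open set, its answer map $f\mapsto(y_1,\dots,y_q)$ is open there. This also holds when each call has its own order.

**Theorem 3.6.** Suppose a guarded call sequence of order $r$ computes a smooth functional $F$ on a nonempty open set $V$. On some nonempty open subset of $V$, a smooth call sequence of order $r$ computes $F$ by calling each point of $\operatorname{supp}dF_f$ once and no other point.

In particular, if $dF$ is $(s,r)$-sparse, then locally on a dense open set $F$ is a term making at most $s$ calls.

The proof runs reverse-mode AD on the call sequence. It shows that a call with identically zero adjoint can be deleted, even if later call points appear to depend on it.

## 4 Definability at All Types

The third-order term $\lambda F.\,F(\lambda x.\,F(\lambda y.\,xy))$ need not have a finitely supported differential, since $F$ may integrate its argument. We therefore examine the differential after pulling it back along programs.

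### 4.1 Shapes

Up to definable currying isomorphisms, every simple type is a finite product of types built from $\mathsf R$ and $\Rightarrow$. For the latter types, *shapes* are the well-typed templates generated by
$$N::=\lambda x_1\dots x_n.\ \mathsf{let}\ c_1=z_1\vec N_1;\ \dots;\ c_k=z_k\vec N_k\ \mathsf{in}\ g_\nu(\vec b)\qquad(n,k\ge0),$$
subject to these conditions:

- Each $z_i$ is a $\lambda$-bound variable of function type, fully applied, so $c_i$ has type $\mathsf R$.
- The hole $g_\nu$ occurs nowhere else.
- The list $\vec b$ consists of all bound variables of type $\mathsf R$ in scope.
- All bound variables are distinct.

A shape of product type is a tuple of shapes with distinct holes.

Each occurrence of the production is a *node* $\nu$, with *parameters* $x_i$ and *sites* $c_i$. The variable $z_i$ is the *head* of $c_i$.

Every closed $\lambda$-term over the smooth primitives denotes $M[g]$ for some shape $M$ and table $g$. To see this, take its long normal form and let-bind the fully applied function variables.

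**Example 4.1.** The only shape of type $\mathsf R\Rightarrow\mathsf R$ is $\lambda x.\,g(x)$. One shape of type $(\mathsf R\Rightarrow\mathsf R)\Rightarrow\mathsf R$ is
$$M=\lambda f.\ \mathsf{let}\ c=f(g_1)\ \mathsf{in}\ g_0(c).$$
From $u=M[g]$ we obtain $g_0(w)=u(\lambda x.w)$. Whenever $g_0'(w)\ne0$, differentiation also reveals the internal call point:
$$g_1=\frac{\partial_t|_0\,u(\lambda x.\,w+tx)}{\partial_t|_0\,u(\lambda x.\,w+t)}.$$

### 4.2 Decompilation by Differentiation

Fix a shape $M$ of type $\sigma$, and let $W$ be its set of bound variables of type $\mathsf R$. For $w\in\mathbb R^W$, write $g_\nu(w)$ for $g_\nu$ applied to the coordinates in its scope. For $I\subseteq W$, let $w^I$ be $w$ with the coordinates in $I$ set to zero.

A pair $(g,w)$ is *transparent* if

- **(a)** $g_\nu(w^I)\ne g_{\nu'}(w^{I'})$ for all distinct nodes $\nu,\nu'$ and all $I,I'\subseteq W$;
- **(b)** $\partial_cg_\nu(w)\ne0$ for every node $\nu$ and every site $c$ of $\nu$.

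Condition (a) will let a test function recognise which site called it. Condition (b) will let a perturbation travel from that site to the output.

**Theorem 4.2 (Decompilation).** For every node $\mu$ of $M$ there is a template $P_\mu$ of type $\sigma\Rightarrow\mathsf R^W\Rightarrow\mathsf R$ with the following property. For every transparent $(g^0,w^0)$ there is a table $h$ such that
$$P_\mu[h]\,(M[g])\,(w)=g_\mu(w)$$
for all $(g,w)$ in a neighbourhood of $(g^0,w^0)$.

*Proof.* Let $u$ and $w$ be the arguments of $P_\mu$. If $\sigma$ is a product, first project $u$ to the component containing $\mu$.

Let $\nu_0,\dots,\nu_k=\mu$ be the path from the root to $\mu$. Say that $\nu_i$ is argument number $m_i$ at the site $c_i$ of $\nu_{i-1}$. For any site $c$, let $\nu(c)$ be its first argument.

*The tests.* Introduce real variables $t_1,\dots,t_k$ and a unary hole $h_c$ for every site $c$. By downward recursion on $l$, define a list $\vec T_l$ of arguments for the parameters of $\nu_l$. For a real parameter $x$, put $T_x=w_x$. For a function parameter $z$, put
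$$T_z=\lambda\vec a.\sum_{c\text{ with head }z}h_c(a_1\vec0)\,(w_c+K_c),
\qquad
K_c=\begin{cases}t_i\cdot(a_{m_i}\vec T_i)&\text{if }c=c_i,\\0&\text{otherwise.}\end{cases}$$
Here $a_1\vec0$ applies $a_1$ to zeros of the required types; we call it the *probe*. The recursion is well-founded: if the head of $c_i$ is a parameter of $\nu_l$, then $l<i$.

Using (a), fill $h_c$ with a smooth function equal to $1$ near all the numbers $g^0_{\nu(c)}((w^0)^I)$, and to $0$ near the corresponding numbers of all other sites.

*Recognising sites.* Regard all values as smooth functions of $(g,w,t)$ near $o=(g^0,w^0,0)$. Call an environment *admissible* if it binds each function variable $z$ to $0$ or $T_z$, and each real variable $x$ to a function whose value at $o$ is $0$ or $w^0_x$.

We claim that when the body of a node $\nu$ is evaluated in an admissible environment:

1. A site $c$ of $\nu$ with head $z$ receives $0$ if $z$ is bound to $0$. If $z$ is bound to $T_z$, it receives $w_c+K_c$ throughout a neighbourhood of $o$.
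2. The value of the body at $o$ is $g^0_\nu((w^0)^I)$ for some $I$.

Use structural induction on $\nu$, taking its sites in order. A head bound to $0$ returns $0$. If the head of $c$ is bound to $T_z$, the probe evaluates the body of $\nu(c)$ in an admissible environment. By the induction hypothesis and continuity, near $o$ the factor $h_c(a_1\vec0)$ is identically $1$, and the factors of all other sites are identically $0$. This proves 1.

In either case the answer at $o$ is $0$ or $w^0_c$, since $K_c$ vanishes at $t=0$. The environment thus remains admissible, and 2 follows.

*Reading the primitive.* Evaluate $u\,\vec T_0$ with $u=M[g]$. Let $R_0$ be the result, and let $R_i$ be the value of $a_{m_i}\vec T_i$ reached by following $c_1,\dots,c_i$.

Along this path every parameter is bound to its test. By the claim, each site $c$ of a path node, other than the $c_i$, receives exactly $w_c$. Also, $c_i$ is not in scope inside its own arguments. Writing $\mathbf e_c$ for a coordinate vector, near $o$ we therefore have
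$$R_k=g_\mu(w),\qquad R_{i-1}=g_{\nu_{i-1}}(w+t_iR_i\,\mathbf e_{c_i}).$$
In particular, $R_i$ does not depend on $t_1,\dots,t_i$. Hence
$$\partial_{t_k}\cdots\partial_{t_1}R_0\big|_{t=0}=\pi\cdot g_\mu(w),
\qquad \pi=\prod_{i=1}^k\partial_{c_i}g_{\nu_{i-1}}(w).$$

If $k=0$ we are done. Otherwise repeat the construction with $K_{c_k}=t_k$. The same mixed derivative now yields $\pi$. By (b), $\pi$ is nonzero at $(g^0,w^0)$. Divide by it, using one more hole filled with a smooth function equal to $1/x$ near that value.

The resulting template depends only on $M$ and $\mu$. ∎

### 4.3 The Characterisation

Let $A$ be the table space of a shape $M$ of type $\sigma$. A smooth $\Phi:[\![\sigma]\!]\to\mathbb R$ is *generically definable on $M$* if there are a template $P$ of type $\sigma\Rightarrow\mathsf R$ and a dense open $U\subseteq A$ with the following property. Each point of $U$ has a neighbourhood $V$ and a table $h$ for $P$ such that
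$$\Phi(M[g])=P[h]\,(M[g])\qquad(g\in V).$$
The term $P[h]$ receives only the denotation $M[g]$, and has no access to $g$.

**Theorem 4.3 (Definability).** Let $\sigma$ be a simple type, $\Phi:[\![\sigma]\!]\to\mathbb R$ a smooth functional, and $M$ a shape of type $\sigma$. The following are equivalent.

1. The pullback $\Omega(M)(d\Phi)$ is sparse.
2. A guarded call sequence computes $\Phi(M[g])$ from the table $g$, for every $g$.
3. $\Phi$ is generically definable on $M$.

*Proof.* Put $F=\Phi\circ M$, so that $dF=\Omega(M)(d\Phi)$. Theorem 3.1 gives the equivalence of 1 and 2.

*3 implies 1.* Apply Proposition 2.3 to the template $P\,M$, whose table is the pair $(h,g)$. Let the resulting sequence have $q$ calls and order $r$. For each fixed $h$, the differential in $g$ is $(q,r)$-sparse, by Theorem 3.1(2). So $dF$ is $(q,r)$-sparse throughout $U$, and Lemma 2.2 applies.

*1 implies 3.* Let $dF$ be $(s,r)$-sparse, with $r\ge1$, and let $V$ be any nonempty open set of tables. By Theorems 3.1 and 3.6, after shrinking $V$, a smooth sequence with $q\le s$ calls computes $F$ on $V$. Its $i$-th call asks for a jet of some $g_{\mu_i}$. Extend that call point by zeros to a vector $w_i(g)\in\mathbb R^W$.

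We claim that for some $g^0\in V$ all the pairs $(g^0,w_i(g^0))$ are transparent. Append calls to every $g_\nu$ at every $w_i^I$. These points are smooth functions of earlier answers. By Lemma 3.5, after shrinking $V$ and omitting repeated calls, the answer map of the extended sequence is open.

A failure of (a) equates two coordinates of the answer. They are different coordinates, because they come from different holes. A failure of (b) makes a coordinate zero. Finitely many hyperplanes cannot cover a nonempty open set, which proves the claim.

Now replace the $i$-th call by the derivatives, up to order $r$, of $P_{\mu_i}[h_i](u)(w)$ in the coordinates of $w$ that $g_{\mu_i}$ reads, evaluated at $w=w_i$. Here $h_i$ is the table given by Theorem 4.2 at $(g^0,w_i(g^0))$. The identity of that theorem holds on a neighbourhood, so it can be differentiated. By induction on $i$, for $u=M[g]$ with $g$ near $g^0$, the new term obtains the original answers. It therefore returns $\Phi(M[g])$.

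Treat the maps $p_i$ of the call sequence as further holes. The template obtained then depends only on the list $(\mu_1,\dots,\mu_q)$, and there are finitely many such lists. Let $P$ be a linear combination of all these templates, with new real holes as coefficients.

Every nonempty open set of tables contains a nonempty open set on which an instance of $P$ is correct. The union of these sets is the required $U$. ∎

## 5 Related Work

### 5.1 Sequentiality and Definability

Sieber [20] characterised the definable finite elements of PCF up to order two by logical relations. Jung and Tiuryn [15] characterised $\lambda$-definability at all types by Kripke relations of varying arity. Hofmann, Karbyshev and Seidl [11] characterised second-order strategy trees by monadic parametricity. These criteria quantify over relations or effects. Ours is a numerical bound on the values of a 1-form, and at second order it also bounds the number of calls.

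The closest analogue of Theorem 4.3 is the theory of strongly stable and sequentially realizable functionals [8, 17]. There too, higher-type definability is reduced to second order, with the help of functionals that expose how an argument computes. In our setting differentiation supplies this information, for generic arguments.

Shapes are finite, real-valued versions of the nested sequential procedures used in the semantics of PCF. Theorem 4.2 adapts the idea of Böhm's extraction of subterms [4]. Proposition 2.3 uses a standard Kripke argument [15], versions of which appear in correctness proofs for AD [2, 14].

### 5.2 Derivatives of Functionals

Mak and Ong [18] prove soundness, and do not characterise the definable elements of their models. Di Gianantonio, Edalat and Gutin [7] differentiate functionals in a language with recursion and integration, and prove a definability result for linear functionals.

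The Peetre–Slovák theorem [21] represents local operators by jets at a given point. Brouder et al. [6] characterise integrals of local densities through additivity and regularity of the differential. In our problem the evaluation points depend on the input, and an order in which to discover them must be found. To our knowledge, definability of nonlinear smooth functionals has not previously been characterised by the supports of their pullbacks.

### 5.3 Query Complexity

Theorem 3.1 resembles the Boolean sensitivity theorem [13], with infinitesimal dependence in place of bit flips and a continuum of possible queries. Querying one member of a pairwise intersecting family is the classical method for unambiguous certificates [22]; Lemma 3.3 derives such a family from smoothness.

Lemma 3.2 is reminiscent of the rigidity argument of Hartman and Nirenberg [12]. The lower bound is a smooth, triangular version of the pointer function of Göös, Pitassi and Watson [10], using direct pointers as discussed in [1]. Lemma 3.4 uses Prony's method of locating points from moments [5].

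## 6 Conclusion and Future Directions

Sparsity of the differential characterises the total smooth second-order functionals computed by finite programs with conditionals, with an optimal bound on the number of calls. At every simple type, sparsity of the pullback along a shape characterises generic definability on that shape. First-class differentiation connects the two results, by recovering a generic program's primitives from its denotation.

**Future Directions.** Theorem 4.3 allows the template to depend on the shape, and its table on the neighbourhood. We do not know which uniformity condition would give a single term for all arguments at order three and above. It would also be useful to extend the characterisation to nonsmooth primitives, and to a language with integration.

## Appendix A: Examples

Here and in B.4, $A=C^\infty(\mathbb R)$, and $\beta$ is a smooth function supported in $[-1/3,1/3]$ with $\beta(0)=1$.

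### A.1 Finite Support is Not Enough

Consider
$$Z(f)=\sum_{x:\,f(x)=0}\beta(x)\,\beta(f'(x)-1).$$
The roots with $|x|\le1/3$ and $|f'(x)-1|\le1/3$ form a compact discrete set, hence a finite one. By compactness, every contributing root of a nearby function is close to one of them. The implicit function theorem then shows that $Z$ is smooth, and that every $dZ_f$ has finite support and order at most one.

Choose $a$ with $\beta'(a)\ne0$. Near $f(x)=x-a$, the support of $dZ_f$ is the single root close to $a$. This root is not constant on any nonempty open set of inputs, since adding a constant moves it.

If $Z$ agreed there with a term on some nonempty open set, Proposition 2.3 and Theorem 3.6 would make the root a first call point, hence locally constant. So $Z$ is not generically definable. The uniform bound on support size is needed.

### A.2 Generic Definability Does Not Give a Global Term

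Put
$$G(f)=e^{-1/f(2)^2}\,f\big(\sin(1/f(2))\big),$$
with value $0$ when $f(2)=0$. The evaluation point stays bounded and the exponential dominates every power of $1/f(2)$, so $G$ is smooth. It is computed by two calls, so $dG$ is $(2,0)$-sparse.

At the constant function $t\ne0$, the support of $dG$ contains $\sin(1/t)$. The finitely many call points of a smooth call sequence all converge as $t\to0$, so they cannot always include $\sin(1/t)$. By Proposition 2.3, no term denotes $G$. Thus conditionals are needed in Theorem 3.1, and genericity is needed in Theorem 4.3.

## Appendix B: Proofs

### B.1 Proof of Lemma 2.2

We may assume $s\ge1$. Put $n=s(r+1)$. Fix $f\in A$, and take a sequence $f_k\to f$ in the given dense set. We treat each component $\mathbb R^d$ of $X$ separately, with test functions supported on that component.

For each coordinate $x_i$ there is a nonzero polynomial $\pi_{i,k}$ of degree at most $n$ such that
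$$dF_{f_k}(\pi_{i,k}(x_i)\,v)=0\quad\text{for all }v.$$
Indeed, take the product of $(x_i-\xi_i)^{r+1}$ over the support points $\xi$ in the component. Normalise the coefficient vectors and pass to a convergent subsequence. Continuity gives nonzero polynomials $\pi_i$ of degree at most $n$ with the same property at $f$.

The functions $\pi_i(x_i)$ have a common zero set $S$ of at most $n^d$ points. Suppose $v$ has zero $dn$-jet on $S$. Near $\xi\in S$, Taylor's formula writes $v$ as a sum of smooth multiples of monomials in $x-\xi$ of degree $dn+1$. Each such monomial is divisible by some $(x_i-\xi_i)^n$, and hence locally by $\pi_i(x_i)$. Near a point outside $S$, some $\pi_i(x_i)$ is invertible.

By a partition of unity, $v$ lies in the ideal generated by the $\pi_i(x_i)$. So $dF_f(v)=0$. The resulting bounds on support size and order are independent of $f$. ∎

### B.2 Proof of Proposition 2.3

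Let $C_n$ consist of the maps $A\times\mathbb R^n\to\mathbb R$ given by smooth call sequences whose $p_i$ may also depend smoothly on a parameter $z\in\mathbb R^n$. A *substitution* is a map
$$\theta(f,z)=(f,\theta_1(f,z),\dots,\theta_n(f,z)),\qquad\theta_i\in C_m.$$

The sets $C_n$ contain the coordinates of $z$ and evaluations of the table at tuples of these coordinates. They are closed under smooth operations and under precomposition with substitutions, by concatenating sequences. They are also closed under $\partial/\partial z_i$: raise the order of all calls by one and use the chain rule.

Define sets $C_n^\sigma$ of smooth maps $A\times\mathbb R^n\to[\![\sigma]\!]$ as follows.

- $C_n^{\mathsf R}=C_n$, and products are treated componentwise.
- $G\in C_n^{\sigma\Rightarrow\tau}$ if the pointwise application $(G\circ\theta)(H)$ lies in $C_m^\tau$ for every substitution $\theta:A\times\mathbb R^m\to A\times\mathbb R^n$ and every $H\in C_m^\sigma$.
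- The clause for $\sigma^*$ is that for $\sigma\Rightarrow\mathsf R$.

By induction on types, these sets are $C_n$-modules and are closed under substitution.

We show by induction on terms that a term maps environments in these sets to elements of these sets. Variables, pairs, projections, abstraction and both kinds of application follow from the definitions. Zero and sums use the module structure. Function symbols, their Jacobians and constant cotangents are smooth first-order operations. Dual maps are compositions.

For a pullback, linearity of $\omega(Tx)$ gives
$$\Omega(T)(\omega)(x)(v)=\partial_t|_0\ \omega(Tx)\big(T(x+tv)\big).$$
Reindex the environment, $x$ and $v$ to a common parameter space $\mathbb R^m$. The expression being differentiated lies in $C_{m+1}$, by the induction hypothesis and the module structure. Its derivative at $t=0$ therefore lies in $C_m$.

Finally, each projection $f\mapsto f_\nu$ lies in $C_0^{\mathsf R^{d_\nu}\Rightarrow\mathsf R}$. So every template of type $\mathsf R$ denotes an element of $C_0$. ∎

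### B.3 Proof of Lemma 3.4

*Locating one point.* Let $\lambda\ne0$ be a distribution of order at most $r$ supported at $\xi\in\mathbb R^d$. We recover $\xi$ from the moments of $\lambda$ of degree at most $2r+1$.

The polynomials $\pi$ with $\lambda(\pi(x_i)\,\cdot)=0$ form a proper ideal containing $(x_i-\xi_i)^{r+1}$. This ideal is therefore generated by $(x_i-\xi_i)^b$ for some $1\le b\le r+1$. Put
$$u_j=\big(\lambda(x_i^jx^\alpha)\big)_{|\alpha|\le r}.$$
A distribution of order at most $r$ at one point is zero if it kills all polynomials of degree at most $r$. So $b$ is the least index for which $u_0,\dots,u_b$ are linearly dependent. The unique relation $u_b+\sum_{j<b}a_ju_j=0$ gives $\xi_i=-a_{b-1}/b$.

For each $b$, this case is a locally closed condition on the moments. The normal equations express the $a_j$ smoothly on the open set where $u_0,\dots,u_{b-1}$ are independent. We thus have one piecewise smooth map $\operatorname{loc}$ from moments, tagged by their component of $X$, to points. Give it a fixed value where none of the cases applies.

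*Local selection.* Let $\zeta_0$ be a state of rank $k$, and let $g$ be a peak for it. Choose disjoint neighbourhoods $U_i$ of the points of $S(g)$, each within one component, whose closures miss the points of $\zeta_0$. Choose $e_i$ supported in $U_i$ with $dF_g(e_i)\ne0$.

Define $g_\zeta$ by (1). On an open neighbourhood $N$ of $\zeta_0$, the points of $\zeta$ miss every $U_i$, and every $dF_{g_\zeta}(e_i)$ is nonzero. So all states in $N$ have rank at least $k$. Rank is therefore lower semicontinuous, and $Z_k$ is locally closed.

For $\zeta\in N\cap Z_k$, the function $g_\zeta$ is a peak, with exactly one support point $\xi_i(\zeta)$ in each $U_i$. The distribution $dF_{g_\zeta}(e_i\,\cdot)$ is nonzero, has order at most $r$, and is supported at that point. Its moment vector $m_i(\zeta)$ is smooth on all of $N$, and
$$\xi_i(\zeta)=\operatorname{loc}(m_i(\zeta))\qquad(\zeta\in N\cap Z_k).$$

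*Finitely many pieces.* We use the following fact of dimension theory [19]: every open cover of an open subset of $\mathbb R^D$ has an open refinement that is the union of $D+1$ families of pairwise disjoint sets.

The state space is a finite disjoint union of Euclidean open sets. Apply this fact to the neighbourhoods $N$, which cover an open set containing $Z_k$. Within each disjoint family, the local moment maps combine into one smooth map on the union.

Assign each point of $Z_k$ to the first family covering it. This gives a piecewise smooth moment map with finitely many pieces. Compose it with $\operatorname{loc}$.

For $k=0$, combine the smooth functions $\zeta\mapsto F(g_\zeta)$ in the same way. ∎

### B.4 Proof of Theorem 3.1(3)

Arrange $s(s+1)/2$ *cells* in $s$ columns. Column $j$ has $h_j=s-j+1$ cells, indexed by $\mathbb Z/h_j$. A cell in column $j$ holds either a blank or an element of the group $\prod_{i<j}\mathbb Z/h_i$.

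A *pattern* for column $j$ assigns non-blank symbols to all cells of that column. If their sum is $(a_1,\dots,a_{j-1})$, it also assigns a blank to cell $a_i$ of column $i$, for each $i<j$.

Every pattern specifies $h_j+j-1=s$ cells. Two distinct patterns disagree at a common cell. If they belong to the same column, they disagree within it. If they belong to columns $i<j$, the second puts a blank in column $i$, where the first has none.

Place the cells at distinct points of $\mathbb R$, and code symbols by distinct integers. Define the term
$$F(f)=\sum_{\text{patterns }\pi}\ \prod_{c\in\operatorname{dom}\pi}\beta(f(c)-\pi(c)).$$
The finitely many summands have pairwise disjoint closed supports. Locally $F$ is zero or a single summand, so $dF$ is $(s,0)$-sparse.

An adversary answers calls away from the cells with the zero jet. At a new cell it answers with the constant jet of a non-blank symbol, unless this is the last uncalled cell of its column, in which case it uses the blank. Repeated calls receive the same answer.

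Suppose a call sequence stops before calling every cell. Continue the adversary's rule until exactly one cell remains, say in column $j$. Every other column contains a blank.

Making the last cell blank gives $F=0$. Choosing its symbol so that column $j$ sums to the positions of the blanks in earlier columns gives $F=1$. Both choices are realised by smooth functions consistent with all the answers. So the sequence does not compute $F$. ∎

### B.5 Proof of Lemma 3.5

*Part 1.* Treat $p_1,\dots,p_{q+1}$ in order, keeping the earlier answers continuous on $V$. The pieces of $p_i$ pull back to finitely many locally closed sets covering $V$. A locally closed set with empty interior is nowhere dense, so one of them has interior. Shrink $V$ to that interior.

Shrink again so that the earlier answers lie in a small ball on which the smooth extension of that piece agrees with a globally smooth map. Replace $p_i$ by this map.

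If $i\le q$, compare the new call point with each earlier one. If they differ somewhere on $V$, shrink to the open set where they differ. Otherwise delete the new call and reuse the earlier answer.

*Part 2.* Given $y$ near the answer vector of $f$, put $x_i=p_i(y_1,\dots,y_{i-1})$. Formula (1) supplies an input with answer vector $y$. This input tends to $f$ as $y$ tends to the answer vector of $f$. ∎

### B.6 Proof of Theorem 3.6

Allow call $i$ to have its own order $\rho_i\le r$. Consider smooth sequences that compute $F$, with pairwise distinct call points, on some nonempty open subset of $V$. They exist by Lemma 3.5. Choose one minimising the *weight* $\sum_i(\rho_i+1)$, and rename its open set $V$.

Write $x_i$ for the call points and $y_{i,\alpha}=\partial^\alpha f(x_i)$ for the answers. The reverse-mode chain rule gives
$$dF_f(v)=\sum_i\sum_{|\alpha|\le\rho_i}\bar y_{i,\alpha}\,\partial^\alpha v(x_i). \tag{3}$$
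For a coordinate $c$ of the $i$-th answer, the adjoint $\bar y_c$ is determined from later adjoints by
$$\bar y_c=\partial_cp_{q+1}+\sum_{i<j\le q}\ \sum_{|\alpha|\le\rho_j}\bar y_{j,\alpha}\,(\partial^\alpha\partial_{u_j}f)(x_j). \tag{4}$$
Here $u_j=\partial_cp_j$ is evaluated at the answers and used as a constant direction.

Call $i$ is *live* at $f$ if $\bar y_{i,\alpha}\ne0$ for some $|\alpha|=\rho_i$. We show by downward induction on $i$ that $V$ can be shrunk so that every call is live throughout it.

Suppose all calls after $i$ are live on $V$. If call $i$ is live somewhere, shrink to the open set where it is live. Otherwise $\bar y_c=0$ throughout $V$ for every top-order coordinate $c$ of its answer. We claim that, for each such $c$,
$$\partial_cp_j=0\quad\text{at the answers of every }f\in V,\qquad i<j\le q+1. \tag{5}$$

Suppose (5) fails at $f$, and take the least offending $j$. If $j=q+1$, then (4) reads $0=\partial_cp_{q+1}$, a contradiction. So $j\le q$ and $u_j\ne0$.

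Let $H$ be a homogeneous polynomial of degree $\rho_j+1$. Choose $w\in A$ equal to $H(x-x_j)$ near $x_j$ and zero near the other call points. Replacing $f$ by $f+tw$ changes no call point or answer. By (4), it changes no adjoint of a call numbered $j$ or higher.

In formula (4) for $\bar y_c$, the terms before $j$ vanish by minimality of $j$, and the terms after $j$ are unchanged. So $\bar y_c$ changes by
$$t\,\Big(\sum_{|\alpha|=\rho_j}\bar y_{j,\alpha}\partial^\alpha\Big)\partial_{u_j}H.$$
Both constant-coefficient operators are nonzero, since call $j$ is live and $u_j\ne0$. Their product is a nonzero homogeneous operator of degree $\rho_j+1$, so some $H$ makes this expression nonzero. For small $t\ne0$ this contradicts $\bar y_c=0$ on $V$. This proves (5).

By Lemma 3.5(2), the answer vectors of inputs in $V$ contain an open box. By (5), on that box the later maps $p_j$ are independent of the top-order coordinates of answer $i$. Restrict to inputs with answers in the box, and replace those coordinates by constants from the box.

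We can now lower $\rho_i$ by one, or delete the call if $\rho_i=0$. This contradicts minimality of the weight, and completes the induction.

All calls are therefore live on a nonempty open set. Their points are distinct, so by (3) they are exactly the support of $dF_f$. Finally, raise every order back to $r$ and ignore the additional answers. The last assertion of the theorem follows from Theorem 3.1(1). ∎
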